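\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}

\newtheorem{proposition}{Proposition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\wh}{\widehat}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\cum}{\mathrm{cum}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\tp}{\otimes}
\newcommand{\cb}{\bar{c}_0}
\newcommand{\Lb}{\bar{L}}

\title{Sample Complexity of Discrete ICA Cumulants: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We revisit the sample complexity bound of Podosinnikova, Bach, and Lacoste-Julien for the
second-order cumulant of the gamma-Poisson (GP) topic model. By writing the estimator as an
average over pairs of documents, we reduce the bound to one inequality for a Poisson variable
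and two moments of a single gamma variable. The proof takes less than a page and covers every
corpus of at least two documents. The constant is $25\min(1,c_0)^{-3/2}$, where $c_0$ is the
total shape parameter. We show that this dependence on $c_0$, which the original statement does
not display, is unavoidable. For at least three documents, the same argument gives the
third-order bound anticipated by these authors, up to an explicit factor depending only on $c_0$.
\end{abstract}

\section{Introduction}
Moment matching methods learn topic models by decomposing low-order tensors estimated from a
corpus~\cite{Ana12,Ana14}, so their guarantees rest on the sampling error of these tensors.
Podosinnikova, Bach, and Lacoste-Julien~\cite{PBL} linked latent Dirichlet allocation (LDA) to
discrete independent component analysis (DICA) and proposed a cumulant-based matrix $S$ and
tensor $T$. Their main theoretical result~\cite[Proposition~3.1]{PBL} bounds the error of the
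estimator of $S$ under the gamma-Poisson model~\cite{Can04}, and is obtained from a multi-page
expansion of that error. In this paper, we derive the bound in three elementary steps, starting
from Hoeffding's counting argument for U-statistics~\cite{Hoe48}. We also determine how its
constant must depend on the shape parameter, and carry the argument over to $T$.

\section{What is being estimated?}
\textbf{Notation.} We keep the notation of~\cite{PBL}. A corpus consists of $N$ independent
copies $x_1,\dots,x_N$ of a vector $x$ of word counts over a vocabulary of size $M$. The columns
$d_1,\dots,d_K$ of the matrix $D\in\mathbb{R}^{M\times K}$ are the topics; each has non-negative
entries that sum to one. The indices $n,p$ are used for documents, $k$ for topics, and $m,i,j,l$
for words. We write $\|\cdot\|_F$ for the Frobenius norm and $\delta$ for the Kronecker delta.

\textbf{The gamma-Poisson model.} Given shape parameters $c_1,\dots,c_K>0$ and a rate $b>0$,
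a document is generated by
\begin{equation}\label{gp}
\alpha_k\sim\mathrm{Gamma}(c_k,b),\qquad y:=D\alpha,\qquad
x_m\,|\,y\sim\mathrm{Poisson}(y_m), \tag{GP model}
\end{equation}
where the $\alpha_k$ are independent and the $x_m$ are independent given $y$. The DICA model
allows other non-negative independent intensities $\alpha_k$. With $L:=\sum_m x_m$ denoting the
document length, the bounds involve
\[
c_0:=\sum\nolimits_k c_k,\qquad \cb:=\min(1,c_0),\qquad
\Lb:=\E(L)=c_0/b,\qquad \Delta:=\max\nolimits_k\|d_k\|_2^2 .
\]

\textbf{The cumulants.} The matrix $S$ and the tensor $T$ of~\cite{PBL} are
\begin{align}
S&:=\cov(x,x)-\diag[\E(x)], \label{S}\\
T_{ijl}&:=\cum(x_i,x_j,x_l)+2\delta_{ijl}\E(x_i)
-\delta_{jl}\cov(x_i,x_j)-\delta_{il}\cov(x_i,x_j)-\delta_{ij}\cov(x_i,x_l), \label{T}
\end{align}
where $\cum(x,x,x):=\E[(x-\E x)^{\tp3}]$. Their estimators $\wh S$ and $\wh T$ are obtained by
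replacing the mean, the covariance, and the third cumulant with, respectively,
\begin{equation}\label{est}
\bar x:=\frac1N\sum_n x_n,\qquad
\frac1{N-1}\sum_n(x_n-\bar x)(x_n-\bar x)^\top,\qquad
\frac{N}{(N-1)(N-2)}\sum_n(x_n-\bar x)^{\tp3}.
\end{equation}

\section{Sample complexity of the GP cumulants}
\subsection{The second-order cumulant}
The following is~\cite[Proposition~3.1]{PBL}, with the constant made explicit.

\begin{proposition}\label{main}
For the GP model with any parameters, and for every $N\ge2$,
\begin{equation}\label{bound}
\E\|\wh S-S\|_F\;\le\;\sqrt{\E\|\wh S-S\|_F^2}\;\le\;
\frac{25}{\cb^{3/2}}\cdot\frac1{\sqrt N}\max\big[\Delta\Lb^2,\;\cb\Lb\big].
\end{equation}
\end{proposition}

The complete proof is in Appendix~\ref{app:main}. Its idea is to keep the diagonal correction
in~\eqref{S} attached to $xx^\top$. The resulting matrix has entries $x_mx_{m'}$ and
$x_m(x_m-1)$, whose conditional second moments factorize up to a factor of two. The Frobenius
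norm is then controlled by the scalar $\|y\|_2^2+\|y\|_1$, and hence by the total intensity
$\sum_k\alpha_k$, which is a single gamma variable.

In~\cite{PBL}, the right-hand side of~\eqref{bound} is written as
$O(N^{-1/2}\max[\Delta\Lb^2,\cb\Lb])$. Proposition~\ref{main} gives this bound with a constant
that is independent of $N$, $M$, $K$, $D$, and $\Lb$, and that equals $25$ whenever $c_0\ge1$.
The dependence on small $c_0$ is not a loss due to our method. The original derivation produces
the same factor: $1/\cb^3$ multiplies the squared error in the second-to-last display
of~\cite[Appendix~D.3]{PBL}, and is omitted from the last one. Moreover, it is necessary.

\begin{proposition}\label{lower}
For the GP model with $K=1$, and for every $N\ge2$,
\[
\sqrt{\E\|\wh S-S\|_F^2}\;\ge\;\frac{\sqrt6}{c_0^{3/2}}\cdot\frac{\Delta\Lb^2}{\sqrt N}.
\]
\end{proposition}

The proof is in Appendix~\ref{app:lower}. When $c_0\le1$ and $\Lb\ge1/\Delta$, this lower bound
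matches~\eqref{bound} up to an absolute constant. Consequently, the statement of~\cite{PBL} is
false if its $O(\cdot)$ is read as uniform in $c_0\to0$. Its hidden constant must be allowed to
depend on $c_0$, and the power $\cb^{-3/2}$ is the best possible.

The proof sketch in~\cite[Appendix~D]{PBL} computes separately the errors of the sample mean and
of the sample covariance, together with their cross term. It expands them in mixed moments of up
to four topic intensities and bounds five families of coefficients. It also assumes $\Lb\ge1$ and
leaves an $O(1/N^2)$ remainder whose dependence on the parameters is not tracked. Our proof needs
no mixed moments and no assumption on $\Lb$, and has no remainder. Since the gamma prior enters
only in the last step, it also yields a compact bound for the DICA model, namely~\eqref{general}
below.

The individual tools are classical. The counting argument is due to Hoeffding~\cite{Hoe48}, and
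the pairwise form of the sample covariance already appears in~\cite[Appendix~D.2]{PBL}. Falling
factorials of word counts are standard in topic modeling~\cite{Ana14,RCG}, and the Poisson
moments we use are elementary cases of the variance formula for Poisson U-statistics~\cite{RS13}.
Our contribution is the way these tools are combined. Related error bounds are known in other
settings. Liu, Dobriban, and Singer~\cite[Theorem~3.1]{LDS} study essentially the same estimator
for exponential families with bounded latent parameters, and their Frobenius bound depends
explicitly on $M$. Ruffini, Casanellas, and Gavald\`a~\cite{RCG} treat the single topic model with
given document lengths. Nguyen and Ho~\cite[Lemma~4]{NH} bound the variance of within-document
U-statistics for LDA with a fixed length. We do not use any of these three results.

\subsection{The third-order cumulant}
A bound for $\wh T$ is anticipated, without proof, after Proposition~3.1 of~\cite{PBL}. Averaging
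over triples of documents establishes it up to a factor that depends only on $c_0$
(see Appendix~\ref{app:T}).

\begin{proposition}\label{third}
For the GP model with any parameters, and for every $N\ge3$,
\[
\sqrt{\E\|\wh T-T\|_F^2}\;\le\;
\frac{1500}{\cb^{5/2}}\cdot\frac1{\sqrt N}\max\big[\Delta^{3/2}\Lb^3,\;\cb^{3/2}\Lb^{3/2}\big].
\]
\end{proposition}

\section{Conclusion}
We have shown that the sample complexity of the GP cumulants follows from the moments of the total
topic intensity alone. This gives a short proof for $S$, the correct dependence of its constant on
$c_0$, and a bound for $T$. Our results concern the estimation of the cumulants; passing to the
recovery of the topics additionally requires a perturbation analysis such as that of~\cite{Ana12}.

\appendix
\section{Appendix. The proof of Proposition~\ref{main}}\label{app:main}
The first inequality in~\eqref{bound} is Jensen's inequality. We prove the second.

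\subsection{Reduction to one pair of documents}\label{app:pairs}
Let $F(x):=xx^\top-\diag(x)$. Expanding the sample covariance in~\eqref{est} gives
\[
\wh S=\frac1{N(N-1)}\sum_{n\ne n'}h_{nn'},\qquad
h_{nn'}:=F(x_n)-x_nx_{n'}^\top,\qquad \E(h_{nn'})=S .
\]
Thus $\E\|\wh S-S\|_F^2$ is the average of $\E\langle h_{nn'}-S,\,h_{pp'}-S\rangle$ over all
$n\ne n'$ and $p\ne p'$. By independence, a term vanishes unless $n=p$, $n=p'$, $n'=p$, or
$n'=p'$, and each of these four equalities holds for a fraction $1/N$ of the terms. By the
Cauchy-Schwarz inequality, every term is at most $\E\|h_{12}-S\|_F^2\le\E\|h_{12}\|_F^2$. Hence
\begin{equation}\label{step1}
\E\|\wh S-S\|_F^2\le\frac4N\,\E\|h_{12}\|_F^2 .
\end{equation}

\subsection{Expectation over the Poisson counts}\label{app:poisson}
Let $q_m:=\E(x_m^2|y)=y_m^2+y_m$ and $q:=\sum_mq_m$. For $m\ne m'$, conditional independence
gives $\E(F(x)_{mm'}^2|y)=q_mq_{m'}$. On the diagonal, shifting the index of the Poisson series
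by two gives
\[
\E\big[x_m^2(x_m-1)^2\big|y\big]=y_m^2\,\E\big[(x_m+2)(x_m+1)\big|y\big]
=y_m^2(y_m^2+4y_m+2)\le2q_m^2 .
\]
Summing over the entries, $\E(\|F(x)\|_F^2\,|y)\le2q^2$. Since $h_{12}$ is a difference of two
matrices with non-negative entries,
\begin{equation}\label{step2}
\E\|h_{12}\|_F^2\le\E\|F(x_1)\|_F^2+\E\big(\|x_1\|_2^2\|x_2\|_2^2\big)
\le2\,\E(q^2)+(\E q)^2\le3\,\E(q^2).
\end{equation}

\subsection{Expectation over the topic intensities}
Let $\lambda:=\sum_k\alpha_k$. As $y=\sum_k\alpha_kd_k$, we have $\sum_my_m=\lambda$ and
$\|y\|_2\le\sqrt\Delta\,\lambda$, so $q\le\Delta\lambda^2+\lambda$. With~\eqref{step1}
and~\eqref{step2}, this gives
\begin{equation}\label{general}
\E\|\wh S-S\|_F^2\le\frac{24}N\big[\Delta^2\E(\lambda^4)+\E(\lambda^2)\big],
\end{equation}
which is valid for any non-negative intensities with $\E(\lambda^4)<\infty$. In the GP model,
$\lambda\sim\mathrm{Gamma}(c_0,b)$. Using $1+t/c_0\le(1+t)/\cb$ for $t\ge0$, we get
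\begin{equation}\label{gamma}
\E(\lambda^r)=\Lb^r\prod_{t=1}^{r-1}\Big(1+\frac t{c_0}\Big)\le\frac{r!\,\Lb^r}{\cb^{\,r-1}} .
\end{equation}
Therefore,
\[
\E\|\wh S-S\|_F^2\le\frac{24}{N\cb^3}\big[24\Delta^2\Lb^4+2\cb^2\Lb^2\big]
\le\frac{25^2}{N\cb^3}\max\big[\Delta^2\Lb^4,\;\cb^2\Lb^2\big]. \tag*{\qed}
\]

\section{Appendix. The proof of Proposition~\ref{lower}}\label{app:lower}
Let $d$ be the only topic, so that $\|dd^\top\|_F=\Delta$, and let $a_n\sim\mathrm{Gamma}(c_0,b)$
be its intensity in the $n$-th document. Given $a=(a_1,\dots,a_N)$, the mean of $h_{nn'}$ is
$(a_n^2-a_na_{n'})\,dd^\top$. Hence $\E(\wh S|a)=s^2\,dd^\top$, where $s^2$ is the unbiased sample
variance of $a_1,\dots,a_N$.

For $N\ge2$ independent copies of a variable with second and fourth cumulants $\kappa_2$ and
$\kappa_4$, the classical formula~\cite{Fis30} reads $\var(s^2)=\kappa_4/N+2\kappa_2^2/(N-1)$.
Here $\kappa_4=6c_0/b^4=6\Lb^4/c_0^3$. As $\E(\wh S)=S$, Jensen's inequality yields
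\[
\E\|\wh S-S\|_F^2\ge\E\big\|\E(\wh S|a)-S\big\|_F^2=\Delta^2\var(s^2)
\ge\frac{6\Delta^2\Lb^4}{Nc_0^3}. \tag*{\qed}
\]

\section{Appendix. The proof of Proposition~\ref{third}}\label{app:T}
\subsection{Reduction to one triple of documents}
Split $(\sum_nx_n)^{\tp3}=A_1+A_2+A_3$, where $A_r$ collects the terms
$x_n\tp x_{n'}\tp x_{n''}$ with exactly $r$ distinct indices. Then
$\sum_n(x_n-\bar x)^{\tp3}=A_1-(3A_1+A_2)/N+2(A_1+A_2+A_3)/N^2$, so the last estimator
in~\eqref{est} equals
\[
\frac{A_1}N-\frac{A_2}{N(N-1)}+\frac{2A_3}{N(N-1)(N-2)} .
\]
This is the average, over ordered triples $(u,v,w)=(x_n,x_{n'},x_{n''})$ with distinct indices,
of the tensor with entries
\[
u_iu_ju_l-u_iu_jv_l-u_iv_ju_l-v_iu_ju_l+2u_iv_jw_l ,
\]
whose mean is $\cum(x_i,x_j,x_l)$. Likewise, the estimators of the four remaining terms
of~\eqref{T} together form the average of the unbiased expression
\[
2\delta_{ijl}u_i-\delta_{jl}(u_iu_j-v_iu_j)-\delta_{il}(u_iu_j-u_iv_j)-\delta_{ij}(u_iu_l-u_iv_l).
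\]
Adding the two, $\wh T$ is the average of a tensor $g$ with mean $T$ and entries
\[
g_{ijl}=G(u)_{ijl}-F(u)_{ij}v_l-F(u)_{il}v_j-F(u)_{jl}v_i+2u_iv_jw_l,
\]
where $G(u)_{ijl}:=u_i(u_j-\delta_{ij})(u_l-\delta_{il}-\delta_{jl})$. Two triples can share an
index in nine ways, so the argument of Appendix~\ref{app:pairs} gives
$\E\|\wh T-T\|_F^2\le(9/N)\,\E\|g\|_F^2$.

\subsection{Expectation over the counts and the intensities}
We claim that $\E(G(x)_{ijl}^2|y)\le6q_iq_jq_l$. If at most two of the indices coincide, this
follows from Appendix~\ref{app:poisson} and conditional independence. If all three equal $m$, the
left-hand side is
\[
y_m^3\,\E\big[(x_m+3)(x_m+2)(x_m+1)\big|y\big]=y_m^3(y_m^3+9y_m^2+18y_m+6)\le6q_m^3 .
\]
Thus $\E\|G(u)\|_F^2\le6\,\E(q^3)$. By independence and Jensen's inequality, we also have
\[
\E\|F(u)\tp v\|_F^2\le2\,\E(q^2)\,\E(q)\le2\,\E(q^3),\qquad
\E\|u\tp v\tp w\|_F^2=(\E q)^3\le\E(q^3).
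\]
The triangle inequality now gives $\E\|g\|_F^2\le(\sqrt6+3\sqrt2+2)^2\,\E(q^3)\le81\,\E(q^3)$.
Finally, $q^3\le4(\Delta^3\lambda^6+\lambda^3)$, and so by~\eqref{gamma},
\[
\E\|\wh T-T\|_F^2\le\frac{9\cdot81\cdot4}{N\cb^5}\big[720\Delta^3\Lb^6+6\cb^3\Lb^3\big]
\le\frac{1500^2}{N\cb^5}\max\big[\Delta^3\Lb^6,\;\cb^3\Lb^3\big]. \tag*{\qed}
\]

\end{document}
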